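# PRUNE, SPLIT AND SLICE: OPTIMAL RATES FOR BLOCK METHODS IN UNBALANCED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the T-Sparse Unbalanced Optimal Transport (TSUOT) problem can be solved by updating one of $K$ conflict-free blocks of arcs at a time. If the divergence generator $\phi$ has an $\alpha$-Hölder derivative with $\alpha<1$ and the objective grows quadratically, the Main Diagonal Block method is known to have gap $O(t^{-2\alpha/(1-\alpha)})$ after $t$ steps. Under the same hypotheses and on the same blocks, we obtain $O(t^{-2(1+\alpha)/(1-\alpha)})$. For the power divergences with $1\le p\le2$ we obtain an accelerated linear rate.

We then remove both hypotheses. The gap per unit of mass is $O\big(\frac Kt\,\omega(\frac Kt)\big)$, where $\omega$ is a modulus of continuity of $\phi'$ on the logarithmic scale and the constant is absolute. The main tool is *Slicing*, which writes a penalty with widely varying curvature exactly as an infimal convolution of logarithmically many smooth penalties. Lower bounds show that no local method improves either sublinear rate.

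## 1 INTRODUCTION

Unbalanced Optimal Transport (UOT) compares two positive measures $\mu$ and $\nu$ by charging both for moving mass and for creating or destroying it (Liero et al., 2018). Its T-sparse version uses only the set $E$ of arcs of cost at most $T$:

$$\min_{\pi\in\mathbb R_+^E}\ \langle c,\pi\rangle+\rho\big(\mathrm D_\phi(\pi^{(1)}|\mu)+\mathrm D_\phi(\pi^{(2)}|\nu)\big).\tag{1}$$

Here $c\ge0$, $\rho>0$, and $\mathrm D_\phi$ is the Csiszár divergence generated by $\phi$.

The paper *Prune and Split* (Anonymous, 2027) divides $E$ into $K$ matchings and updates one matching per step. Its main result, Theorem 4, analyzes this Main Diagonal Block (MDB) method when $\phi'$ is $\alpha$-Hölder and the objective has quadratic growth. The rate is linear for $\alpha=1$ and is $t^{-2\alpha/(1-\alpha)}$ otherwise. For the power divergence with $p=1.1$, which appears in that paper's experiments, the guarantee is $t^{-2/9}$. The constants depend on the size of the instance, its smallest mass and its growth constant.

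A single Hölder constant treats every atom as if it were at the most singular point of $\phi$. We instead replace each atom by a few slices with different step sizes. The slices of high curvature carry little mass, so one fixed Euclidean metric suits all atoms, whatever their optimal marginals are.

### 1.1 Related Works

**Solvers for UOT.** For the Kullback–Leibler (KL) divergence on $N$ points, Pham et al. (2020) bound the cost of Sinkhorn's algorithm by $\tilde O(N^2/\varepsilon)$. Nguyen et al. (2023) accelerate a quadratically regularized problem, with a condition number that depends on the input measures. Genans (2026) proves a local accelerated rate for an entropic semi-dual. Auricchio et al. (2026) analyze Pairwise Frank–Wolfe for power divergences using local Hölder smoothness and uniform convexity.

Problem (1) is also a convex-cost flow problem. Such problems admit almost-linear-time high-accuracy algorithms based on global graph data structures (Chen et al., 2022). Our results concern the number of parallel block steps and do not improve that sequential bound at high accuracy.

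**Acceleration.** Our inner iteration is the APPROX method of Fercoq & Richtárik (2015). Restarts are standard (Fercoq & Qu, 2020; Roulet & d'Aspremont, 2020). Under Hölder smoothness and quadratic growth, the optimal black-box rate is $t^{-(1+3\alpha)/(1-\alpha)}$ (Nemirovskii & Nesterov, 1985; Roulet & d'Aspremont, 2020).

The idea of passing black-box bounds by smoothing is due to Nesterov (2005). Chorobura & Necoara (2024) combine it with restarted coordinate descent for nonsmooth objectives. Xin & Deng (2026) smooth structured Hölder objectives at a radius of order $1/t$. The upper bound in our Theorem 2(i) follows this line of work.

For quadratic penalties, the closest scale-free accelerated bound is that of Diakonikolas et al. (2022) for nonnegative least squares. Smoothness relative to the entropy does not by itself allow acceleration (Aguirre & Ostrovskii, 2026). Luo & Tseng (1992) prove asymptotic linear convergence of coordinate descent when the curvature of the penalty at the optimum is finite and positive. That condition fails for $1<p<2$ whenever an optimal marginal vanishes.

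**Splitting arcs and lower bounds.** Replacing a convex-cost arc by parallel capacitated linear arcs is classical (Ahuja et al., 1993). Slicing is a relative of that device with smooth, uncapacitated pieces, so the arcs of a block remain independent. Our lower bounds use the indistinguishability argument of distributed computing (Linial, 1992; Kuhn et al., 2016).

### 1.2 Our Contribution

We make three contributions, summarized in Table 1.

First, we introduce Slicing (Lemma 2) and prove one rate for all divergences with finite modulus $\omega$ (Theorem 1). It needs neither differentiability nor growth. Per unit of mass, it does not depend on the number of atoms, the costs or the distribution of the masses.

Second, under the hypotheses of Theorem 4 of Anonymous (2027), we multiply its exponent by $(1+\alpha)/\alpha$. The new exponent also exceeds the optimal black-box one. For power divergences we prove an accelerated linear rate, even when some optimal marginals vanish (Theorem 2).

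Third, we prove matching lower bounds for the two sublinear rates (Theorem 3). They hold for a class of methods that includes both the random and the greedy MDB.

**Table 1:** Order of the gap after $t$ block steps, for $0<\alpha<1$. The quantity $\kappa$ is the block Lipschitz constant times the growth constant.

| Setting | Anonymous (2027) | This paper | Lower bound |
|---|---|---|---|
| $\alpha$-Hölder, growth | $t^{-2\alpha/(1-\alpha)}$ | $t^{-2(1+\alpha)/(1-\alpha)}$ | matching |
| Lipschitz, growth | $\exp(-\Omega(\frac{t}{K(1+\kappa)}))$ | $\exp(-\Omega(\frac{t}{K\sqrt{1+\kappa}}))$ | |
| Power, $1<p<2$, fixed instance | $t^{-2(p-1)/(2-p)}$ | linear rate | |
| $\alpha$-Hölder, no growth | none | $(K/t)^{1+\alpha}$ | matching |
| Power, $1\le p\le2$, uniformly over instances | none | $(K/t)^2$ | matching |
| Total variation | none | $K/t$ | matching |

All proofs are in Appendix A.

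## 2 PRELIMINARIES AND MODEL DESCRIPTION

Let $V$ be the disjoint union of the supports of $\mu$ and $\nu$. Its elements are called *atoms*, and $w_v>0$ is the mass of atom $v$. Arcs join the two supports. We discard atoms that lie on no arc, since they only add a constant to (1). Put

$$n=|V|,\quad m=|E|,\quad M=\sum_vw_v,\quad\tau=\min_vw_v.$$

A plan $\pi$ has mass $|\pi|=\sum_e\pi_e$ and *ratios* $s_v(\pi)=w_v^{-1}\sum_{e\ni v}\pi_e$. Thus $\sum_vw_vs_v(\pi)=2|\pi|$. For a convex function $f$, write

$$\mathrm{UT}_f(\pi)=\langle c,\pi\rangle+\rho\sum_vw_vf(s_v(\pi)),\qquad\Delta_f(\pi)=\mathrm{UT}_f(\pi)-\min\mathrm{UT}_\phi.$$

The gap in (1) is $\Delta=\Delta_\phi$, and $\Pi^\star$ is the set of optimal plans. We fix a *good partition* $B_1,\dots,B_K$ of $E$, meaning that no two arcs of a block share an atom.

Throughout, $\phi:[0,\infty)\to[0,\infty)$ is continuous and convex, with $\phi(1)=0<\phi(0)$. (If $\phi(0)=0$, the zero plan is optimal.) We write $\phi'$ for the right derivative and define

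$$G=-\phi'(0)\in(0,\infty],\qquad g=\min\{\phi',G\},\qquad\bar\phi(s)=\phi(0)+\int_0^sg.$$

Then $\bar\phi\le\phi$, with equality up to $S=\inf\{s:\phi'(s)\ge G\}\in[1,\infty]$. The map $\operatorname{Trim}$ rescales each row whose ratio exceeds $S$ to ratio $S$, and then does the same for the columns.

**Lemma 1** *Some optimal plan has mass at most $M$. Moreover, $\mathrm{UT}_\phi(\operatorname{Trim}\pi)\le\mathrm{UT}_{\bar\phi}(\pi)$ for every plan $\pi$. Hence $\mathrm{UT}_\phi$ and $\mathrm{UT}_{\bar\phi}$ have the same minimum, and every plan in $\Pi^\star$ minimizes both.*

**Definition 1** *The logarithmic modulus of $\phi$ is*

$$\omega(h)=\sup_{s>0}\big[g(s\exp h)-g(s)\big].$$

*We denote by $\omega_-$ the same quantity with $\min\{g,0\}$ in place of $g$.*

Both moduli are nondecreasing and subadditive. The main examples are the following.

- *Power divergences.* Let $\phi_p''(s)=s^{p-2}$ and $\phi_p(1)=\phi_p'(1)=0$, with $p\ge1$. The case $p=1$ is KL. Since $sg'(s)\le2$ almost everywhere, $\omega(h)\le2h$. For $p\le2$ and $h\le1$, we also have $\omega_-(h)\ge-g(\exp(-h))\ge h/2$.
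- *Hölder derivatives.* Suppose, as in Anonymous (2027), that $\phi$ is superlinear and $\phi'$ is $\alpha$-Hölder with constant $L'$. Then $S<\infty$ and $\omega(h)\le L'(Sh)^\alpha$. For $\phi(s)=|s-1|^{1+\alpha}$, both moduli have order $h^\alpha$ on $(0,1]$.
- *Total variation.* For $\phi(s)=|s-1|$, we have $\omega=2$ and $\omega_-=1$.

## 3 THE SLICED BLOCK METHOD

### 3.1 A Slicing Strategy

We first replace $\phi$ by a smooth majorant, whose curvature may vary over many orders of magnitude.

**Definition 2** *A surrogate is a convex function $\psi\ge\bar\phi$ with Lipschitz derivative, together with a function $\Lambda$ such that $\psi''\le\Lambda$ almost everywhere. We require $\Lambda:[0,\infty)\to(0,\infty)$ to be continuous, nonincreasing and eventually equal to a constant $\Lambda_\infty$, with $s\Lambda(s)$ nondecreasing.*

Given a surrogate, set

$$J=1+\Big\lfloor\log_2\frac{\Lambda(0)}{\Lambda_\infty}\Big\rfloor,\qquad L_l=2^{2-l}\Lambda(0),\qquad\|y\|_L^2=\sum_{l=1}^JL_ly_l^2.$$

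**Lemma 2 (Slicing)** *There are convex functions $\psi_1,\dots,\psi_J:\mathbb R\to\mathbb R$, with $\psi_l'$ being $L_l$-Lipschitz, and a curve $q:[0,\infty)\to\mathbb R_+^J$ with $\sum_lq_l(s)=s$, such that:*

*(a) for every $y\in\mathbb R_+^J$, we have $\psi(\sum_ly_l)\le\psi(0)+\sum_l\psi_l(y_l)$, with equality when $y=q(s)$;*

*(b) for $0\le s\le s'$, we have $\|q(s')-q(s)\|_L^2\le20\,\Lambda(s')(s'-s)^2$.*

The gain comes from (b). The bound involves the curvature at the larger ratio, where the unsliced problem would pay $\Lambda(0)$.

A *sliced plan* $x$ assigns a vector $x_{e,v}\in\mathbb R_+^J$ to each arc $e$ and each endpoint $v$ of $e$. The two vectors of an arc must have the same sum. We denote this sum, read at the source, by $\pi_e(x)$. The feasible set $\mathcal X$ is therefore a product over arcs. Define

$$\Phi(x)=\langle c,\pi(x)\rangle+\rho\sum_vw_v\Big[\psi(0)+\sum_l\psi_l\Big(\frac1{w_v}\sum_{e\ni v}x_{e,v,l}\Big)\Big],\qquad\|x\|^2=\sum_v\frac\rho{w_v}\sum_{e\ni v}\|x_{e,v}\|_L^2.$$

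The *lift* $\hat\pi$ of a plan $\pi$ is given by $\hat\pi_{e,v}=\pi_e\,q(s_v)/s_v$, with value zero if $s_v=0$. Lemma 2(a) gives

$$\Phi(x)\ge\mathrm{UT}_\psi(\pi(x))\quad(x\in\mathcal X),\qquad\Phi(\hat\pi)=\mathrm{UT}_\psi(\pi).\tag{2}$$

### 3.2 The Accelerated Scheme

**Algorithm 1** Sliced Block Method

**Require:** a surrogate, a plan $\pi^{(0)}$ and a number of steps $t$.

1. Set $x_0=z_0=\hat\pi^{(0)}$ and $\theta_0=1/K$.
2. For $i=0,\dots,t-1$:
   - Set $y_i=(1-\theta_i)x_i+\theta_iz_i$ and draw a block $B$ uniformly at random.
   - Let $z_{i+1}$ minimize $\langle\nabla\Phi(y_i),z\rangle+\frac{K\theta_i}2\|z-z_i\|^2$ over the $z\in\mathcal X$ that agree with $z_i$ outside $B$.
   - Set $x_{i+1}=y_i+K\theta_i(z_{i+1}-z_i)$.
   - Let $\theta_{i+1}>0$ solve $(1-\theta_{i+1})/\theta_{i+1}^2=1/\theta_i^2$.
3. Return $\operatorname{Trim}\pi(x_t)$.

As in MDB, the minimization separates over the arcs of $B$. Each arc solves a diagonal quadratic program with one equality constraint, which takes $O(J\log J)$ operations by sorting. It also needs $2J$ values of the functions $\psi_l'$, each requiring at most one scalar inversion (see Proof 2). The implementation of Fercoq & Richtárik (2015, Section 5) avoids operations on full vectors.

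**Proposition 1** *For every $\pi^\star\in\Pi^\star$, the output $\pi$ of Algorithm 1 satisfies*

$$\mathbb E\,\Delta(\pi)\le\Delta_\psi(\pi^\star)+\frac{K^2}{t^2}\Big(4\Delta_\psi(\pi^{(0)})+2\|\hat\pi^{(0)}-\hat\pi^\star\|^2\Big).\tag{3}$$

*The same holds if each atom uses its own surrogate.*

Our first rate requires no growth condition.

**Theorem 1** *Suppose that $\omega$ is finite. Let $t\ge K$, and let $\pi^\star$ be an optimal plan with $|\pi^\star|\le M$. There is an explicit surrogate, depending only on $\phi$, $M/\tau$ and $t/K$, for which Algorithm 1 started at the zero plan satisfies*

$$\mathbb E\,\Delta(\pi)\le180\,\rho\,(|\pi^\star|+\tau)\,\frac Kt\,\omega\Big(\frac Kt\Big).\tag{4}$$

*It uses $J\le2+2\log_2\frac{Mt}{\tau K}$ slices.*

Since $|\pi^\star|+\tau\le2M$, the expected gap is at most $720\rho M(K/t)^2$ for every $\phi_p$ with $p\ge1$. It is at most $360\rho ML'S^\alpha(K/t)^{1+\alpha}$ on the whole Hölder class.

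We next assume the growth condition of Anonymous (2027):

$$\operatorname{dist}_2(\pi,\Pi^\star)^2\le\tilde\mu\,\Delta(\pi)\qquad\text{on }\mathcal L_0=\{\pi\in\mathbb R_+^E:\Delta(\pi)\le\Delta(\pi^{(0)})\}.\tag{5}$$

The *restarted method* calls Algorithm 1 repeatedly. After each call it keeps the better of the input and the output.

**Theorem 2** *Let $\Delta_0\ge\Delta(\pi^{(0)})$, $0<\varepsilon<\Delta_0$ and $R=\lceil\log_2(\Delta_0/\varepsilon)\rceil$. With the surrogates and call lengths given in Proof 5, the restarted method reaches $\mathbb E\,\Delta\le\varepsilon$ within the following numbers of steps, where $C$ is an absolute constant.*

*(i) Suppose that $g$ is $\alpha$-Hölder with constant $L'$, where $0<\alpha\le1$. This holds whenever $\phi'$ is. Suppose also that (5) holds, and put*

$$A=\rho L'\tau^{-\alpha},\qquad Q(\varepsilon)=A\,\tilde\mu^{\frac{1+\alpha}2}(n/\varepsilon)^{\frac{1-\alpha}2}.$$

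*Then the number of steps is at most*

$$CK\Big(R+\min\Big\{R,\frac1{1-\alpha}\Big\}\,Q(\varepsilon)^{\frac1{1+\alpha}}\Big).\tag{6}$$

*(ii) Let $\phi=\phi_p$ with $1\le p\le2$. Then the optimal ratios $s_v^\star$ are unique and (5) holds for some finite $\tilde\mu$. The number of steps is at most*

$$CK\sqrt{1+A_\star\tilde\mu}\;R,\qquad A_\star=\max_{v:\,s_v^\star>0}\frac{\rho\,(s_v^\star)^{p-2}}{w_v}.\tag{7}$$

**Remark 1** Fix $\alpha<1$ and insert the block Hölder constant derived in Anonymous (2027) into the proof of its Theorem 4. For small $\varepsilon$, the resulting number of steps has order $K\big(m^{(1-\alpha)/2}Q(\varepsilon)\big)^{1/\alpha}$. Bound (6) removes the factor involving $m$ and lowers the outer exponent from $1/\alpha$ to $1/(1+\alpha)$. For $\alpha=1/2$, the rates of MDB, of optimal black-box methods and of (6) are $t^{-2}$, $t^{-5}$ and $t^{-6}$, respectively.

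## 4 OPTIMALITY OF THE RATES

**Definition 3** *In a local method, each atom holds a state of unrestricted size.*

- *The initial state is a function of the atom's side and mass, and of the block index, cost and opposite mass of each incident arc.*
- *A step selects one block. Each atom updates its state from its own state and that of its partner in the block, if it has one.*
- *The output $\pi_e\ge0$ is a function of the block index of $e$ and the final states of its endpoints.*

*These functions are common to all atoms and arcs. The functions and the selected blocks may depend on the step number, on a shared random seed and on the entire instance.*

The last clause allows greedy selection, line searches and global restart tests. Both MDB variants started at zero are local. So are our methods, with $O(K)$ additional steps per call for trimming. A full gradient or Sinkhorn iteration takes $O(K)$ local steps.

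**Theorem 3** *Let $K$ be even and $t\ge K$. In each case below there is a TSUOT instance, with a good partition into $K$ blocks, on which every local method with $t$ steps obeys the stated bound for every seed.*

*(i) For every $\phi$ with finite $\omega_-$ and every $\rho>0$, the instance has an optimal plan with $\tau\le|\pi^\star|\le M$, and*

$$\Delta(\pi)\ge10^{-6}\rho\,|\pi^\star|\,\frac Kt\,\omega_-\Big(\frac Kt\Big).$$

*(ii) For $0<\alpha<1$, $\rho=1$ and $\phi(s)=\max\{|s-1|^{1+\alpha},(s-1)^2\}$, the instance satisfies the hypotheses of Theorem 2(i) with $A\le8$ and with $\tilde\mu=52$ on all of $\mathbb R_+^E$. Moreover,*

$$\Delta(\pi)\ge\frac n{32}\Big(\frac K{20t}\Big)^{\frac{2(1+\alpha)}{1-\alpha}}.$$

By (i), bound (4) is optimal up to a constant for each divergence with $\omega=O(\omega_-)$ on $(0,1]$. This includes $\phi_p$, $|s-1|^{1+\alpha}$ and total variation. By (ii), the term $KQ(\varepsilon)^{1/(1+\alpha)}$ in (6) is necessary.

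## 5 CONCLUSION AND LIMITATIONS

Conflict-free blocks support faster rates than those known for MDB. Without growth, the worst-case rate is governed by the continuity of $\phi'$ on the logarithmic scale, and Slicing attains it with a fixed metric. With growth, the optimal exponent is $2(1+\alpha)/(1-\alpha)$, and power divergences converge linearly.

**Limitations:** Our upper bounds hold in expectation for a modified algorithm, not for the original MDB iterates. Slicing multiplies the memory by $J$ and the work per step by $O(J\log J)$. The schedules of Theorem 2 need an upper bound on $\tilde\mu$ or $A_\star\tilde\mu$. The lower bounds use instances that grow with $t$ and a prescribed partition. They leave the exact rate open when $\phi$ is much rougher above $1$ than below it. We do not treat $\phi(0)=\infty$, and we report no experiments.

## A TECHNICAL APPENDIX

### A.1 Proofs of the Upper Bounds

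**Proof 1 (Proof of Lemma 1)** Visit each arc once. If both endpoints have ratio above $1$, lower the flow on the arc until it vanishes or one ratio reaches $1$. The objective does not increase, because $c\ge0$ and $\phi$ is nondecreasing on $[1,\infty)$. Ratios only decrease, so afterwards every used arc has an endpoint of ratio at most $1$. The resulting plan has mass at most $M$. Compactness now gives an optimal plan of mass at most $M$.

If $S=\infty$, then $\bar\phi=\phi$ and Trim is the identity. Otherwise $G<\infty$. Remove mass $a$ from the arcs at an atom whose ratio stays at least $S$. This lowers that atom's term in $\mathrm{UT}_{\bar\phi}$ by $\rho Ga$. Since $g\ge-G$, the terms of its neighbors rise by at most $\rho Ga$ in total. The transport cost does not rise. Hence Trim does not increase $\mathrm{UT}_{\bar\phi}$. After trimming, all ratios lie in $[0,S]$, where $\bar\phi=\phi$. The last claim follows from $\bar\phi\le\phi$. ∎

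**Proof 2 (Proof of Lemma 2)** The sets

$$I_j=\{s:L_j/4<\Lambda(s)\le L_j/2\},\qquad j=1,\dots,J,$$

are consecutive intervals that partition $[0,\infty)$. Let $\sigma_j=\inf I_j$. Define the Lipschitz curve $q$ by $q(0)=0$ and, for almost every $s\in I_j$,

$$q_l'(s)=\begin{cases}\psi''(s)/L_l,&l<j,\\1-\psi''(s)\sum_{k<j}1/L_k,&l=j,\\0,&l>j.\end{cases}$$

These derivatives sum to $1$. Since $\sum_{k<j}1/L_k\le1/L_j$ and $\psi''\le L_j/2$ on $I_j$, we have $1\ge q_j'\ge1/2\ge\psi''/L_j$ there. Thus each $q_l$ is nondecreasing, vanishes on $[0,\sigma_l]$, and satisfies

$$0\le\psi'(s')-\psi'(s)\le L_l\big(q_l(s')-q_l(s)\big)\qquad(\sigma_l\le s\le s').$$

Consequently, the rule

$$\psi_l'(q_l(s))=\psi'(s)\qquad(s\ge\sigma_l)$$

defines a nondecreasing $L_l$-Lipschitz function on the range of $q_l$. Extend it continuously by constants to $\mathbb R$, and let $\psi_l$ be its primitive with $\psi_l(0)=0$.

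To evaluate $\psi_l'$ on $q_l(I_l)$, one inverts $q_l$, which is explicit in $\psi'$ and has slope in $[1/2,1]$ on $I_l$. Beyond $q_l(I_l)$, the function $\psi_l'$ is affine with slope $L_l$ until it reaches $\sup\psi'$.

*Part (a).* Since $q_l'=0$ below $\sigma_l$, the derivative of $\sum_l\psi_l(q_l(s))$ is $\psi'(s)\sum_lq_l'(s)=\psi'(s)$ almost everywhere. This proves the equality case.

Now let $y\ge0$ and $s=\sum_ly_l$. We claim that

$$\psi_l(y_l)\ge\psi_l(q_l(s))+\psi'(s)\big(y_l-q_l(s)\big).$$

For $s\ge\sigma_l$ this is the tangent inequality. For $s<\sigma_l$ it follows from $q_l(s)=0$, $y_l\ge0$ and $\psi_l'(0)=\psi'(\sigma_l)\ge\psi'(s)$. Summing over $l$ cancels the linear terms and proves (a).

*Part (b).* Almost everywhere on $I_j$,

$$\|q'\|_L^2\le L_j+(\psi'')^2/L_j\le4\Lambda+\Lambda/2\le5\Lambda.$$

For $0<u\le s'$ we have $\Lambda(u)\le s'\Lambda(s')/u$. Therefore

$$\|q(s')-q(s)\|_L\le\sqrt{5s'\Lambda(s')}\cdot2\big(\sqrt{s'}-\sqrt s\big)\le\sqrt{20\Lambda(s')}\,(s'-s).\qquad∎$$

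**Proof 3 (Proof of Proposition 1)** We repeat the argument of Fercoq & Richtárik (2015), because our comparison point $\xi=\hat\pi^\star$ need not minimize $\Phi$. We use two facts about the recursion, which are their Lemmas 1 and 2. First, $\theta_i\le2/(i+2K)$. Second, $x_i$ is a convex combination of $z_0,\dots,z_i$, so $x_i\in\mathcal X$.

An atom meets at most one arc of a block. Hence, for every direction $d$ supported on one block,

$$\Phi(y+d)\le\Phi(y)+\langle\nabla\Phi(y),d\rangle+\tfrac12\|d\|^2.$$

Fix a step and drop its index. Let $\tilde z$ minimize the step's quadratic over all of $\mathcal X$. Since $\mathcal X$ is a product, the next point $z^+$ equals $\tilde z$ on the drawn block and $z$ elsewhere. Conditionally on the past,

$$\begin{aligned}\mathbb E\,\Phi(x^+)&\le\Phi(y)+\theta\langle\nabla\Phi(y),\tilde z-z\rangle+\tfrac{K\theta^2}2\|\tilde z-z\|^2\\&\le\Phi(y)+\theta\langle\nabla\Phi(y),\xi-z\rangle+\tfrac{K\theta^2}2\big(\|\xi-z\|^2-\|\xi-\tilde z\|^2\big)\\&\le(1-\theta)\Phi(x)+\theta\Phi(\xi)+\tfrac{K^2\theta^2}2\big(\|\xi-z\|^2-\mathbb E\|\xi-z^+\|^2\big).\end{aligned}$$

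The second line uses strong convexity of the quadratic minimized by $\tilde z$. The third uses convexity of $\Phi$, the identity $y+\theta(\xi-z)=(1-\theta)x+\theta\xi$, and

$$\mathbb E\|\xi-z^+\|^2=(1-\tfrac1K)\|\xi-z\|^2+\tfrac1K\|\xi-\tilde z\|^2.$$

Subtract $\Phi(\xi)$, divide by $\theta^2$ and sum over the steps. The recursion for $\theta_i$ makes the sum telescope exactly, so

$$\mathbb E\,\Phi(x_t)-\Phi(\xi)\le K^2\theta_{t-1}^2\Big[(1-\tfrac1K)\big(\Phi(x_0)-\Phi(\xi)\big)+\tfrac12\|x_0-\xi\|^2\Big].$$

By Lemma 1 and $\psi\ge\bar\phi$, the function $\Delta_\psi$ is nonnegative. By (2), it follows that $\Phi(x_0)-\Phi(\xi)\le\Delta_\psi(\pi^{(0)})$. Lemma 1 and (2) also give $\mathrm{UT}_\phi(\operatorname{Trim}\pi(x_t))\le\Phi(x_t)$. Together with $\theta_{t-1}\le2/t$, these facts prove (3). No step required different atoms to share a surrogate. ∎

**Proof 4 (Proof of Theorem 1)** Put $h=K/t\le1$, $H=\omega(h)/h$ and $\delta=h^2\tau/M$. Subadditivity gives $\omega(r)\le(1+r/h)\,\omega(h)$. Hence, for $s>0$,

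$$\int_0^s\big(g(s)-g(u)\big)\,du\le s\int_0^1\omega\big(\log\tfrac1y\big)\,dy\le s\big(1+\tfrac1h\big)\omega(h)\le2Hs.\tag{8}$$

*Part 1: the surrogate.* Define $f$ by $f(0)=\phi(0)$ and $f'(s)=g(\max\{s,\delta\})$. By (8), $0\le f-\bar\phi\le2H\delta$. Also, $f'(s\exp h)-f'(s)\le\omega(h)$ for all $s>0$.

Let $u_-=h/(\exp h-1)$ and $u_+=u_-\exp h=u_-+h$, so that $u_-\le1\le u_+\le2$. Let $U$ have density $1/(hu)$ on $[u_-,u_+]$. Then $\mathbb EU=1$. Set

$$\psi(s)=\mathbb Ef(sU).$$

This function is convex, $\psi(0)=\phi(0)$, and $\psi\ge f$ by Jensen's inequality. On $[su_-,su_+]$, the derivative $f'$ varies by at most $\omega(h)$. Thus

$$\psi(s)-f(s)=\mathbb E\big[f(sU)-f(s)-f'(s)s(U-1)\big]\le sh\,\omega(h),$$

and therefore

$$0\le\psi(s)-\bar\phi(s)\le2H\delta+Hh^2s.\tag{9}$$

The derivative $\psi'(s)=\big(f(su_+)-f(su_-)\big)/(hs)$ lies between $f'(su_-)$ and $f'(su_+)$. Differentiating it gives, almost everywhere,

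$$\psi''(s)=\frac{u_+\big(f'(su_+)-\psi'(s)\big)+u_-\big(\psi'(s)-f'(su_-)\big)}{hs}\le\frac{2H}s.$$

Moreover, $\psi''=0$ on $(0,\delta/2)$. We may therefore take

$$\Lambda(s)=\frac{2H}{\min\{\max\{s,\delta/2\},\,M/\tau\}}.$$

Then $\Lambda(0)/\Lambda_\infty=2(M/(\tau h))^2$, which gives the bound on $J$.

*Part 2: the three terms in (3).* Write $s_v=s_v(\pi^\star)$, and note that $s_v\le M/\tau$. By (9),

$$\Delta_\psi(\pi^\star)\le2\rho Hh^2\big(\tau+|\pi^\star|\big).$$

By Lemma 2(b) and $\sum_{e\ni v}(\pi_e^\star)^2\le w_v^2s_v^2$,

$$\|\hat\pi^\star\|^2\le\rho\sum_vw_v\|q(s_v)\|_L^2\le20\rho\sum_vw_v\Lambda(s_v)s_v^2\le80\rho H|\pi^\star|.$$

Finally, $\lambda\mapsto\mathrm{UT}_{\bar\phi}(\lambda\pi^\star)$ is minimized at $\lambda=1$. Its right derivative there is nonnegative:

$$\langle c,\pi^\star\rangle+\rho\sum_{v:\,s_v>0}w_vs_vg(s_v)\ge0.$$

Combining this with (8) gives

$$\Delta_\psi(0)=\mathrm{UT}_{\bar\phi}(0)-\mathrm{UT}_{\bar\phi}(\pi^\star)\le\rho\sum_{v:\,s_v>0}w_v\int_0^{s_v}\big(g(s_v)-g(u)\big)\,du\le4\rho H|\pi^\star|.$$

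Substitution into (3) yields $\mathbb E\,\Delta(\pi)\le\rho Hh^2(178|\pi^\star|+2\tau)$, which implies (4). ∎

**Proof 5 (Proof of Theorem 2)** We first analyze one call, and then treat the two cases.

*Part 1: one call.* Suppose that for a target $\eta>0$ we have a surrogate and a number $\kappa(\eta)$ with these properties:

- (P1) $\Delta_\psi\le\Delta+\eta/4$ on all plans.
- (P2) Every $\pi\in\mathcal L_0$ has some $\pi^\star\in\Pi^\star$ with $\|\hat\pi-\hat\pi^\star\|^2\le\kappa(\eta)\Delta(\pi)$.

Start from a random $\pi\in\mathcal L_0$ with $\mathbb E\,\Delta(\pi)\le2\eta$, and run $K\lceil4\sqrt{1+\kappa(\eta)}\rceil$ steps. Applying (3) conditionally on $\pi$ bounds the expected gap of the output by

$$\frac\eta4+\frac{9\eta+4\kappa(\eta)\eta}{16(1+\kappa(\eta))}\le\eta.$$

Keeping the better plan preserves this bound and membership in $\mathcal L_0$. We use the targets $2^{R-1}\varepsilon,\dots,2\varepsilon,\varepsilon$ in turn. The total number of steps is at most

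$$5K\sum_{i=0}^{R-1}\sqrt{1+\kappa(2^i\varepsilon)}.\tag{10}$$

*Part 2: case (i).* Extend $\bar\phi$ to negative arguments with slope $g(0)$. Define $r$ by $nAr^{1+\alpha}=\eta/4$. At atom $v$, put $r_v=r/w_v$ and use the surrogate

$$\psi^v(s)=\frac1{2r_v}\int_{-r_v}^{r_v}\bar\phi(s+u)\,du.$$

Convexity and Hölder continuity give

$$0\le\psi^v-\bar\phi\le L'r_v^{1+\alpha},\qquad(\psi^v)''(s)=\frac{g(s+r_v)-g(s-r_v)}{2r_v}\le L'r_v^{\alpha-1}=:\Lambda_v.$$

Since $\rho w_vL'r_v^{1+\alpha}\le Ar^{1+\alpha}$, property (P1) holds.

Each $\Lambda_v$ is constant, so there is one slice, with $q(s)=s$ and $L_1=2\Lambda_v$. Since $\rho\Lambda_v/w_v\le Ar^{\alpha-1}$,

$$\|\hat\pi-\hat\pi^\star\|^2\le4Ar^{\alpha-1}\|\pi-\pi^\star\|_2^2.$$

By (5), property (P2) holds with $\kappa(\eta)=4A\tilde\mu r^{\alpha-1}\le16\,Q(\eta)^{2/(1+\alpha)}$. Thus (10) is at most

$$5KR+20K\,Q(\varepsilon)^{\frac1{1+\alpha}}\sum_{i=0}^{R-1}2^{-\frac{i(1-\alpha)}{2(1+\alpha)}},$$

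which proves (6).

*Part 3: growth in case (ii).* The set $\mathcal L_0$ is compact. Let $\bar s\ge1$ bound all ratios on it; for example, solve $\rho\tau\phi(\bar s)=\mathrm{UT}_\phi(\pi^{(0)})$.

Strict convexity of $\phi$ makes the optimal ratios unique. If $p=1$, they are all positive, because $\phi'(0)=-\infty$ and each atom lies on an arc. Hence for every $p\in[1,2]$ the vector $\bar c=\nabla\mathrm{UT}_\phi(\pi^\star)$ is finite and does not depend on $\pi^\star\in\Pi^\star$. Optimality gives $\bar c\ge0$ and $\langle\bar c,\pi^\star\rangle=0$.

Write $s_v=s_v(\pi)$ and $b_v=\max\{s_v,s_v^\star\}$. Since $\phi''$ is nonincreasing, Taylor's formula gives

$$\Delta(\pi)\ge\langle\bar c,\pi\rangle+\frac\rho2\sum_{v:\,b_v>0}w_vb_v^{p-2}(s_v-s_v^\star)^2,\tag{11}$$

with equality when $s=s^\star$. Therefore $\Pi^\star=\{\pi\ge0:s(\pi)=s^\star,\ \langle\bar c,\pi\rangle=0\}$.

Hoffman's theorem (1952) states that the distance to the nonempty solution set of a linear system is at most a constant times the violation of the system. For $\pi\ge0$ it gives

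$$\operatorname{dist}_2(\pi,\Pi^\star)^2\le C'\big(\|s-s^\star\|_2^2+\langle\bar c,\pi\rangle^2\big),$$

where $C'$ depends on the instance. On $\mathcal L_0$ we have $b_v\le\bar s$ and $\Delta\le\Delta_0$. By (11), both terms on the right are then at most a constant times $\Delta(\pi)$. This proves (5).

*Part 4: the rate in case (ii).* Let $\delta=\min\{1,\eta/(4\rho M)\}$, and set

$$\psi(0)=\phi(0),\qquad\psi'(s)=\phi'(\max\{s,\delta\}),\qquad\Lambda(s)=\big(\min\{\max\{s,\delta\},\bar s\}\big)^{p-2}.$$

This is a surrogate with $J\le1+\log_2(\bar s/\delta)$. Since $0\le\psi-\phi\le\int_0^\delta u\,\phi''(u)\,du\le\delta$, property (P1) holds.

To verify (P2), consider two plans $\pi,\pi'$ whose ratios at $v$ satisfy $0<s\le s'$. Then

$$\hat\pi'_{e,v}-\hat\pi_{e,v}=(\pi'_e-\pi_e)\frac{q(s')}{s'}+\frac{\pi_e}s\Big[q(s')-q(s)-(s'-s)\frac{q(s')}{s'}\Big].$$

By Lemma 2(b), the $L$-norm of this vector is at most

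$$\sqrt{20\Lambda(s')}\,\Big(|\pi'_e-\pi_e|+2\frac{\pi_e}s(s'-s)\Big).$$

Since $\sum_{e\ni v}(\pi_e/s)^2\le w_v^2$, we obtain

$$\frac1{w_v}\sum_{e\ni v}\|\hat\pi'_{e,v}-\hat\pi_{e,v}\|_L^2\le40\Lambda(s')\Big[\frac1{w_v}\sum_{e\ni v}(\pi'_e-\pi_e)^2+4w_v(s'-s)^2\Big].\tag{12}$$

If $s=0$, then $\pi_e=0$ for all $e\ni v$, and (12) follows directly from Lemma 2(b).

Apply (12) to $\pi\in\mathcal L_0$ and a nearest optimal plan $\pi^\star$, multiply by $\rho$, and sum over $v$. Atoms with $b_v=0$ contribute nothing. For the others, $\Lambda(b_v)\le b_v^{p-2}$. There are three contributions:

- The second terms in the bracket sum to at most $320\Delta(\pi)$, by (11).
- If $s_v^\star=0$, the first term in the bracket is at most $w_vs_v^2$. These terms contribute at most $80\Delta(\pi)$, again by (11).
- If $s_v^\star>0$, then $\rho\Lambda(b_v)/w_v\le A_\star$. These first terms contribute at most $80A_\star\|\pi-\pi^\star\|_2^2\le80A_\star\tilde\mu\,\Delta(\pi)$.

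Thus (P2) holds with $\kappa=400+80A_\star\tilde\mu$, which does not depend on $\eta$. Now (10) gives (7). ∎

### A.2 Proof of the Lower Bounds

**Proof 6 (Proof of Theorem 3)** Both cases use the same graph.

*Part 1: indistinguishable paths.* Let $\ell$ be the least integer with $\ell\ge4t/K+2$ and $\ell\equiv1\pmod3$. Consider a path with arcs indexed by $j=-\ell,\dots,\ell$, whose atoms alternate between the two sides. It has $P=2\ell+2\le20t/K$ atoms.

For $k=1,\dots,K/2$, take two copies of this path, marked $+$ and $-$. Put their odd arcs in $B_{2k-1}$ and their even arcs in $B_{2k}$. Give all these arcs a common cost $c_0\ge0$. Choose $T>c_0$ and give every other pair a cost above $T$.

Given numbers $\beta_j\ge a>0$ and $s^\circ>0$, define a reference plan $\pi^\star$ on the copy marked $\pm$ by

$$\pi_j^\star=\beta_j\pm(-1)^ja.$$

Choose the masses so that all ratios of $\pi^\star$ equal $s^\circ$. The two copies then have the same masses except at their end atoms.

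For any plan $\pi$ on one path, put $d_v=w_v(s_v(\pi)-s^\circ)$ and $x_j=(-1)^j(\pi_j-\pi_j^\star)$. At the atom between arcs $j$ and $j+1$, we have $|x_{j+1}-x_j|=|d_v|$. At the two end atoms, we have $|x_{\pm\ell}|=|d_v|$. Summing along the path gives

$$\max_j|x_j|\le\sum_v|d_v|.\tag{13}$$

Fix a local method and its seed. For at least $K/4$ values of $k$, the blocks $B_{2k-1}$ and $B_{2k}$ are selected at most $4t/K\le\ell-2$ times in total. Fix such a $k$.

The initial states of its two copies differ only at distance at least $\ell-1$ from the endpoints of arc $0$. A difference advances by at most one arc when one of these two blocks is selected, and does not advance otherwise. The method therefore outputs the same value on arc $0$ in both copies. The reference values there differ by $2a$, so $|x_0|\ge a$ in one copy. By (13),

$$\text{at least }K/4\text{ of the }K\text{ paths satisfy }\sum_v|d_v|\ge a.\tag{14}$$

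*Part 2: case (i).* Let $h_0=1/(16P)\ge K/(320t)$ and $g_-=\min\{g,0\}=\min\{\phi',0\}$. Since $g_-$ is not constant, $\omega_-(h_0)>0$. Choose $s_1>0$ and $s_2=s_1\exp h_0$ with

$$2\lambda:=g_-(s_2)-g_-(s_1)\ge\omega_-(h_0)/2.$$

Let $u=\big(g_-(s_1)+g_-(s_2)\big)/2<0$. Then $\phi'\le u-\lambda$ on $[0,s_1]$ and $\phi'\ge u+\lambda$ on $[s_2,\infty)$. Hence $\phi(s)-us$ has a minimizer $s^\circ\in[s_1,s_2]$, and $s^\circ\le1$ because $u<0$. The nonnegative function $D(s)=\phi(s)-\phi(s^\circ)-u(s-s^\circ)$ satisfies

$$D(s)\ge\lambda\operatorname{dist}(s,[s_1,s_2])\ge\lambda\big(|s-s^\circ|-2h_0s^\circ\big).$$

Take $c_0=-2\rho u$, $\beta_j=s^\circ/2$ and $a=s^\circ/4$. All masses lie in $[1/4,1]$. The transport cost cancels the linear part of the penalty, so $\pi^\star$ is optimal and

$$\Delta(\pi)=\rho\sum_vw_vD(s_v(\pi)).$$

Each path in (14) contributes at least $\rho\lambda(s^\circ/4-2h_0s^\circ P)=\rho\lambda s^\circ/8$. Also, $|\pi^\star|=Ms^\circ/2\le KPs^\circ/2$. Therefore

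$$\Delta(\pi)\ge\frac{\rho\lambda s^\circ K}{32}\ge\frac\rho4|\pi^\star|\,h_0\,\omega_-(h_0)\ge\frac{\rho|\pi^\star|}{4\cdot320^2}\,\frac Kt\,\omega_-\Big(\frac Kt\Big).$$

The last step uses monotonicity and subadditivity of $\omega_-$. Repeating every pair of paths equally often multiplies both sides by the same factor and leaves $\tau$ unchanged. We may thus arrange $|\pi^\star|\ge\tau$.

*Part 3: case (ii).* Take $c_0=0$, $s^\circ=1$ and $2a=P^{-(1+\alpha)/(1-\alpha)}$. Let $\beta_j=a$ if $3\mid j$, and $\beta_j=1$ otherwise. Since $\ell\equiv1\pmod3$, all masses lie in $[1/2,2]$. Here

$$g(s)=(1+\alpha)\operatorname{sign}(s-1)\min\{|s-1|,1\}^\alpha,$$

which is $\alpha$-Hölder with constant at most $4$. Hence $A\le8$. The reference plan has objective zero, so it is optimal. The contribution $\Delta_{\rm path}$ of one path satisfies

$$2\Delta_{\rm path}\ge\max\Big\{\sum_v|d_v|^{1+\alpha},\ \sum_vd_v^2\Big\}.\tag{15}$$

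We verify the growth condition by splitting $|x_j|$ into $(|x_j|-2a)_+$ and $\min\{|x_j|,2a\}$.

If $3\mid j$, then $\pi_j\ge0$ gives $(-1)^jx_j\ge-2a$. Consecutive multiples of $3$ have opposite parity. Thus $x\ge-2a$ at one of them and $x\le2a$ at the other. For each of the four arcs from one multiple to the next, $(|x_j|-2a)_+$ is therefore at most the sum of $|d_v|$ over the three atoms between those multiples. These windows have disjoint sets of inner atoms. They cover all arcs except the two end arcs, where $|x_j|=|d_v|$ at the end atom. By the Cauchy–Schwarz inequality,

$$\sum_j(|x_j|-2a)_+^2\le12\sum_vd_v^2.$$

For the other part, (13), Hölder's inequality and the choice of $a$ give

$$\sum_j\min\{|x_j|,2a\}^2\le P(2a)^{1-\alpha}\Big(\sum_v|d_v|\Big)^{1+\alpha}\le P^{1+\alpha}(2a)^{1-\alpha}\sum_v|d_v|^{1+\alpha}=\sum_v|d_v|^{1+\alpha}.$$

With (15), these estimates yield $\sum_jx_j^2\le2(24+2)\Delta_{\rm path}$. Summing over the paths proves (5) for all plans, with $\tilde\mu=52$.

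Finally, on each path in (14), inequality (15) and Hölder's inequality give

$$\Delta_{\rm path}\ge\tfrac12P^{-\alpha}a^{1+\alpha}\ge\tfrac18\,P\cdot P^{-\frac{2(1+\alpha)}{1-\alpha}}.$$

There are at least $K/4$ such paths. Since $n=KP$ and $P\le20t/K$, the stated bound follows. ∎
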